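# A sharp threshold in the information-theoretic limits of Bayesian network structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghoshal and Honorio proved that recovering a logistic Bayesian network (BN) with $m$ nodes, in-degree $k$ and $\ell_1$ weight bound $W$ requires $\Omega(k\log m)$ samples, and $\Omega(m)$ samples if the in-degree is unrestricted. We show that the room for improving these bounds changes abruptly with $W$. Suppose that the node ordering is known and that nonzero weights have magnitude at least $\lambda$. If $W\le4$, then $\mathrm{poly}(k)\,\lambda^{-2}\log m$ samples suffice. For every $W>4$, the optimal sample size is $\exp(\Theta(\min\{\sqrt k,m^{1/3}\}))\,\lambda^{-2}\log m$. We locate the corresponding threshold for every symmetric sigmoidal link. There is no such transition for noisy-OR networks, or for layered networks, whose sample complexity is $\Theta(\lambda^{-2}\log m)$ at every $W$.

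## 1 Introduction

**Motivation.** Ghoshal and Honorio [1] gave general lower bounds for learning the directed acyclic graph (DAG) of a BN. For logistic networks whose weight vectors have $\ell_1$ norm at most $W$, their bounds are $\Omega((k\log m+k^2/m)/W)$ in the sparse case and $\Omega(m/W)$ in the non-sparse case. They obtain the same rates for layered networks, and conclude that these are as hard to learn as general ones.

One might expect such bounds to be correct up to polynomial factors. A logistic node has only $k$ parameters, and a fixed $W$ keeps its conditional probabilities away from zero. For Ising models, a fixed $W$ does guarantee polynomial sample complexity. We show that for logistic BNs this expectation holds exactly when $W\le4$.

**Contribution.** Our main result is a sharp threshold for networks with a known ordering and a sigmoidal link $F$. It is governed by the *gain* $\gamma=WF'(0)$.

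- For $\gamma\le1$, including the critical point, the sample complexity is polynomial in $k$. No eigenvalue, incoherence, faithfulness or out-degree condition is needed. A polynomial-time decoder also has polynomial sample complexity.
- For every $\gamma>1$, the sample complexity is a stretched exponential, and we determine the order of its exponent. For non-sparse networks, $\Omega(m)$ becomes $\exp(\Theta(m^{1/3}))$ when $\lambda\asymp1/m$.

We also find the exact rate for layered networks, and show that noisy-OR networks remain polynomial at every $W$. Finally, a four-node example shows that without the ordering, no finite sample size suffices for logistic networks.

## 2 Related Work

For Gaussian BNs with equal variances, the bounds of [1] were refined by Gao, Tai and Aragam [2] and by Daskalakis, Kandiros and Yao [3]. The latter identify outgoing weight as a source of difficulty, with polynomial dependence. For discrete BNs, Canonne et al. [4] give nearly tight bounds for learning the distribution, and Barik and Honorio [5] recover structure under additional conditions on the interactions between nodes.

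The closest models are Bernoulli autoregressive processes. Hall, Raskutti and Willett [6] treat a single lag, which is analogous to a layered network. Pandit et al. [7] allow many lags, but assume both a contraction condition and a lower bound on the spectral density. They note that controlling the latter is a nontrivial question. Our task is to determine the analogous quantity for BNs from the weight bound alone.

Several of our ingredients are classical. The condition $\gamma\le1$ is Dobrushin's condition [8] with its boundary included. Above the threshold we use von Neumann's multiplexing [9]; thresholds for reliable computation and transmission appear in [10, 11]. Repeatedly correcting and rescaling an error is the idea behind feedback coding [12] and robust quantization [13]. One step of Lemma 4 treats a BN as a Santha–Vazirani source [14]. Our decoders use the matching loss [15], exhaustive support search [16] and products of residuals [17]. Appendix A compares our results with those for undirected models.

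## 3 Preliminaries

We consider BNs on $X\in\{0,1\}^m$ with
$$\Pr\{X_i=1\mid X_{<i}\}=p_i(X):=F(\langle w_i,X\rangle),$$
where $w_i$ is supported on $[i-1]$. Its support is the parent set of node $i$. The link $F$ is known and is of one of two types.

- **Sigmoidal.** The function $F:\mathbb R\to(0,1)$ is continuously differentiable, satisfies $F'>0$ and $F(-z)=1-F(z)$, and is strictly concave on $[0,\infty)$. Weights lie in $\mathbb B=\{v:\|v\|_1\le W\}$, and we put $J=[-W,W]$.
- **Noisy-OR.** Here $F(z)=1-e^{-\beta-z}$ with $\beta>0$. Weights lie in $\mathbb B=\{v\ge0:\|v\|_1\le W\}$, and we put $J=[0,W]$.

In both cases there are $\theta,\kappa>0$ such that $\theta\le F\le1-\theta$ and $F'\ge\kappa$ on $J$. Positive constants $c,C$ may change from line to line. They, and the constants in asymptotic notation, depend only on $F$, $W$ and, where it appears, $\varepsilon$.

## 4 Problem Formulation

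Throughout, $m\ge16$, $1\le k<m$ and $0<\lambda\le W/(4k)$. The last condition leaves room for $k$ parents within the weight bound. A vector in $\mathbb B$ is *admissible* if it has at most $k$ nonzero entries, each of magnitude at least $\lambda$.

The *ordered* ensemble $\mathcal G^o_{m,k}$ consists of all networks with admissible weight vectors. In the *layered* ensemble $\mathcal G^l_{m,k}$, the decoder is also given a partition of the nodes into consecutive layers, and all parents of a node lie in the layer immediately above it.

Let $\mathcal L(\mathcal G)$ be the least $n$ for which some decoder, given $n$ independent samples, recovers the DAG of every network in $\mathcal G$ with error probability below $1/2$. Distinct DAGs with a common ordering have distinct skeletons, so this is also recovery up to Markov equivalence.

This is a worst-case criterion, as in Corollary 2 of [1]. We make no claim about uniformly random DAGs. The parameter $\lambda$ does not appear in [1], but without it no finite upper bound is possible.

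## 5 Main Results

Structure recovery is difficult when a sparse linear form in the nodes is nearly zero, because adding that form to a weight vector barely changes the distribution.

**Definition 1 (Conditioning).** For a network $P$, let
$$\eta(P,s)=\inf\ \mathbb E\big(\langle\delta,X\rangle-\varphi\big)^2 .$$
The infimum is over vectors with $\|\delta\|_0\le s$ and $\|\delta\|_\infty=1$, and over functions $\varphi$ of the nodes that precede all of $\operatorname{supp}\delta$. Let $\eta_s$ be the infimum of $\eta(P,s)$ over $\mathcal G^o_{m,k}$.

**Theorem 1 (Reduction to conditioning).**

1. *Suppose that a network with admissible weights on at most $m/2$ nodes has $\mathbb E\langle\delta,X\rangle^2\le\omega$ for some $\delta$ with $\|\delta\|_0\le k$ and $\|\delta\|_\infty=1$. Then $\mathcal L(\mathcal G^o_{m,k})\ge c\log m/(\omega\lambda^2)$.*
2. *We have $\mathcal L(\mathcal G^o_{m,k})\le Ck\log m/(\eta_{2k}\lambda^2)$.*
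3. *A decoder that solves $O(m^2)$ convex programs succeeds with $C\log m/(\eta_k^2\lambda^4)$ samples.*

All results of this section are proved in Appendix B. Theorem 1 uses standard tools, and the main work is to determine $\eta_s$.

**Conditioning below the threshold.** A *mechanism* for a network is a representation $X_i=\psi_i(X_{<i},U_i)$ with independent $U_1,\dots,U_m$. Given $\Lambda\subseteq[m]$ and $j\in\Lambda$, we switch off node $j$, hold the rest of $\Lambda$ fixed, and recompute the other nodes:
$$X^{(j)}_j=0,\qquad X^{(j)}_l=X_l\quad(l\in\Lambda\setminus\{j\}),\qquad X^{(j)}_i=\psi_i(X^{(j)}_{<i},U_i)\quad(i\notin\Lambda).$$
For every node $i$, put $I_{ij}=\Pr\{\psi_i(X_{<i},U_i)\ne\psi_i(X^{(j)}_{<i},U_i)\}$.

**Definition 2 (Unit influence).** A network has *unit influence* if it has a mechanism with $\sum_{j\in\Lambda}I_{ij}\le1$ for all $\Lambda$ and $i$.

**Lemma 1.** *If $P$ has unit influence, then $\eta(P,s)\ge c\,s^{-2-\varepsilon}$ for every $\varepsilon>0$.*

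**Lemma 2.** *A sigmoidal network with $\gamma=WF'(0)\le1$ has unit influence.*

*Remark 1.* Summing influence over all directed paths gives the bound $\gamma/(1-\gamma)$. This rules out cancellation directly only for $\gamma<1/2$, and it diverges at $\gamma=1$. Holding $\Lambda$ fixed stops each path at its first visit to $\Lambda$, which lets the argument reach the critical point.

**Conditioning above the threshold.** Once $\gamma>1$, a network can restore weak signals and hence compute reliably. It can then read its own noise and arrange for later nodes to cancel it.

**Lemma 3.** *Let $F$ be sigmoidal with $\gamma>1$. For every integer $N\ge1$ there is a network with at most $CN^3$ nodes, in-degree at most $6N$, and weight vectors in $\mathbb B$ whose nonzero entries have magnitude at least $W/(6N)$, together with a vector $\delta$ such that*
$$\|\delta\|_\infty=1,\qquad \|\delta\|_0\le CN^2,\qquad \mathbb E\langle\delta,X\rangle^2\le Ce^{-cN}.$$

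The next lemma shows that both $N^2$ and $N^3$ are optimal.

**Lemma 4.** *Every network on $m$ nodes with weight vectors in $\mathbb B$ satisfies $\eta(P,s)\ge\exp(-C\min\{\sqrt s,m^{1/3}\})$.*

Combining these lemmas with Theorem 1 gives the threshold.

**Theorem 2 (Sharp threshold).** *Let $F$ be sigmoidal, and put $\mu=\min\{\sqrt k,m^{1/3}\}$.*

*(a) If $WF'(0)\le1$, then for every $\varepsilon>0$,*
$$c\,k\,\frac{\log m}{\lambda^2}\ \le\ \mathcal L(\mathcal G^o_{m,k})\ \le\ C\,k^{3+\varepsilon}\,\frac{\log m}{\lambda^2}.$$
*Moreover, the convex decoder succeeds with $Ck^{4+\varepsilon}\lambda^{-4}\log m$ samples.*

*(b) If $WF'(0)>1$, then*
$$c\,e^{c\mu}\,\frac{\log m}{\lambda^2}\ \le\ \mathcal L(\mathcal G^o_{m,k})\ \le\ C\,e^{C\mu}\,\frac{\log m}{\lambda^2}.$$

**Theorem 3 (Layered networks).** *For both types of link and every $W$, we have $\mathcal L(\mathcal G^l_{m,k})=\Theta(\lambda^{-2}\log m)$.*

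*Remark 2.* The agreement between the layered and general lower bounds in [1] therefore does not extend to the worst-case sample complexities. Allowing edges to skip layers costs a factor $\Omega(k)$, and above the threshold it costs $e^{\Theta(\mu)}$.

| Model | Sparse ($k\le m^{2/3}$) | Non-sparse ($k=m-1$) |
|---|---|---|
| Lower bounds of [1] | $\Omega(k\log m)$ | $\Omega(m)$ |
| Layered, any $W$ | $\Theta(k^2\log m)$ | $\Theta(m^2\log m)$ |
| Logistic with $W\le4$, or noisy-OR with any $W$ | $\Omega(k^3\log m)$ and $O(k^{5+\varepsilon}\log m)$ | $\Omega(m^3\log m)$ and $O(m^{5+\varepsilon})$ |
| Logistic with $W>4$ | $e^{\Theta(\sqrt k)}\log m$ | $e^{\Theta(m^{1/3})}$ |

*Table 1: Sample complexity for fixed $W$. The last three rows assume a known ordering and $\lambda=W/(4k)$.*

## 6 Implications for Commonly Used Bayesian Networks

We now apply these results to specific links. The two statements that need further proof are treated in Appendix C.

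**Logistic regression BNs.** The model of [1] has $F(z)=1/(1+e^{-z})$, so $F'(0)=1/4$.

**Corollary 1.** *Logistic networks satisfy Theorem 2(a) for $W\le4$ and Theorem 2(b) for $W>4$. For $W\le4$, their structure can be recovered in time polynomial in $m$ and $1/\lambda$.*

Our upper bounds use the ordering, and some information of this kind is necessary.

**Proposition 1.** *For every $W>0$, $k\ge2$ and $\lambda\le\lambda_0(W)$, there are two logistic networks with admissible weights and different orderings that have the same distribution but are not Markov equivalent.*

**Probit BNs.** The standard normal distribution function is sigmoidal, so the threshold for probit networks is $W=\sqrt{2\pi}$.

**Noisy-OR BNs.** The conditional distributions that [1] uses at non-root nodes are the case of equal weights summing to $\beta$. We allow arbitrary nonnegative weights, so the gain $We^{-\beta}$ can be arbitrarily large. Even so, no transition occurs.

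**Lemma 5.** *Every noisy-OR network has unit influence.*

The proof of Theorem 2(a) uses the sigmoidal assumption only through Lemma 2, so we obtain the following.

**Corollary 2.** *Noisy-OR networks satisfy the conclusions of Theorem 2(a) for every $W$.*

**Concluding remarks.** Two quantitative questions remain open. Below the threshold, we place the exponent of $k$ in $\lambda^2\mathcal L/\log m$ between $1$ and $3$, but do not determine it. Above the threshold, we do not determine how the constant multiplying $\mu$ behaves as $\gamma\downarrow1$.

## References

[1] A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. AISTATS, 2017. arXiv:1601.07460.

[2] M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. AISTATS, 2022.

[3] C. Daskalakis, V. Kandiros and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

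[4] C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing Bayesian networks. arXiv:1612.03156.

[5] A. Barik and J. Honorio. Learning discrete Bayesian networks in polynomial time and sample complexity. arXiv:1803.04087.

[6] E. Hall, G. Raskutti and R. Willett. Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693.

[7] P. Pandit, M. Sahraee-Ardakan, A. Amini, S. Rangan and A. Fletcher. High-dimensional Bernoulli autoregressive process with long-range dependence. arXiv:1903.09631.

[8] R. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.*, 1970.

[9] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

[10] W. Evans and L. Schulman. On the maximum tolerable noise of $k$-input gates for reliable computation by formulas. *IEEE Trans. Inf. Theory*, 2003.

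[11] A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Trans. Inf. Theory*, 2020.

[12] J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*, 1966.

[13] I. Daubechies, R. DeVore, C. S. Güntürk and V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Trans. Inf. Theory*, 2006.

[14] M. Santha and U. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.*, 1986.

[15] P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. NIPS, 1995.

[16] M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inf. Theory*, 2009.

[17] R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

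[18] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.

[19] S. Wu, S. Sanghavi and A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. NeurIPS, 2019.

[20] N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.

[21] J. Bento and A. Montanari. Which graphical models are difficult to learn? NIPS, 2009.

[22] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[24] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

## Appendix A: Comparison with Markov Random Fields

An Ising model with $\ell_1$ width $W$ and minimum weight $\lambda$ can be recovered from $e^{O(W)}\mathrm{poly}(1/\lambda)\log m$ samples [18, 19], and exponential dependence on $W$ is necessary [20]. Particular algorithms fail beyond a critical interaction strength [21], but the sample complexity is polynomial at every fixed $W$.

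The reason is that each spin remains uncertain given all the others, so the analogue of $\eta_s$ is bounded below by a constant. In a BN, the weight bound controls only incoming edges, and a node with many children can be almost determined by them. Theorem 2 identifies when this effect can be compounded into superpolynomially accurate linear relations.

## Appendix B: Proofs of Main Results

We begin with some facts about the loss. Let $\Phi(z)=\int_0^zF$. For samples $x^1,\dots,x^n$ and $v\in\mathbb B$ supported on $[i-1]$, define the convex function
$$\ell_i(v)=\frac1n\sum_{t=1}^n\big[\Phi(\langle v,x^t\rangle)-x_i^t\langle v,x^t\rangle\big],$$
and write $\bar\ell_i(v)$ for its expectation. The gradient of $\bar\ell_i$ vanishes at $w_i$, so Taylor's theorem gives
$$\tfrac\kappa2\,\mathbb E\langle v-w_i,X\rangle^2\le\bar\ell_i(v)-\bar\ell_i(w_i)\le C\,\mathbb E\langle v-w_i,X\rangle^2.\tag{1}$$

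For $y\in\{0,1\}$, the map $z\mapsto\Phi(z)-yz$ is $1$-Lipschitz and vanishes at $0$. Symmetrization, contraction and the maximal inequality for Rademacher sums [22] give $\mathbb E\sup_v|\ell_i(v)-\bar\ell_i(v)|\le4W\sqrt{2\log(2m)/n}$. Changing one sample changes this supremum by at most $2W/n$. By the bounded differences inequality and a union bound over $i$, with probability at least $5/6$,
$$\sup_{i,v}|\ell_i(v)-\bar\ell_i(v)|\le\tau:=5W\sqrt{2\log(6m)/n}.\tag{2}$$

We also use the matrix Chernoff bound [23, Theorem 1.1]. If $Z_1,\dots,Z_n\in\mathbb R^d$ are independent, with $\mathbb EZ_tZ_t^\top=I$ and $\|Z_t\|_2^2\le R$, then
$$\Pr\Big\{\lambda_{\min}\Big(\sum_tZ_tZ_t^\top\Big)\le n/2\Big\}\le d\,e^{-n/(8R)}.\tag{3}$$

### Proof of Theorem 1

*Part 1.* After changing the sign of $\delta$ if necessary, choose $j$ with $\delta_j=1$. Let $u$ equal $2\lambda$ on $\operatorname{supp}\delta\setminus\{j\}$ and zero elsewhere. The nonzero entries of $u$ and of $u+\lambda\delta$ lie in $[\lambda,3\lambda]$, so both vectors are admissible. Their supports differ at $j$.

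Append $M\ge m/2\ge8$ sinks to the network, bringing the total to $m$ nodes. Under $P_0$, every appended sink has weight vector $u$. Under $P_t$, for $t\in[M]$, the $t$-th sink has $u+\lambda\delta$ instead. These networks have distinct skeletons. Since $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$, we have $\mathrm{KL}(P_t\|P_0)\le C\lambda^2\omega$.

For uniform $t$, the mutual information between $t$ and the data is at most $n\max_t\mathrm{KL}(P_t\|P_0)$. By Fano's inequality, an error probability below $1/2$ requires
$$Cn\lambda^2\omega\ge\tfrac12\log M-\log2\ge\tfrac16\log M.$$

*Part 2.* Let $\hat w_i$ minimize $\ell_i$ over the admissible vectors supported on $[i-1]$, and put $\delta=\hat w_i-w_i$. Let $A$ be the data matrix, and let $\xi_t=x_i^t-p_i(x^t)$. Taylor's theorem gives
$$0\ge n\big(\ell_i(\hat w_i)-\ell_i(w_i)\big)\ge-\langle\xi,A\delta\rangle+\tfrac\kappa2\|A\delta\|_2^2.$$
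Hence $\|A\delta\|_2\le(2/\kappa)\|\Pi_S\xi\|_2$, where $S=\operatorname{supp}\delta$ and $\Pi_S$ projects onto the span of the columns indexed by $S$.

Fix a set $S\subseteq[i-1]$ of size at most $2k$. Given the first $i-1$ columns, the $\xi_t$ are independent and centered, and each lies in an interval of length $1$. Hoeffding's inequality over a $1/2$-net of the unit sphere in the range of $\Pi_S$ gives $\Pr\{\|\Pi_S\xi\|_2^2>y\}\le5^{2k}e^{-y/2}$. There are at most $(m+1)^{2k+1}$ pairs $(i,S)$. So with probability at least $5/6$, we have $\|A\delta\|_2^2\le Ck\log m$ for every $i$.

Next, let $\Sigma_S=\mathbb EX_SX_S^\top$. For every $x\in\{0,1\}^m$,
$$\|\Sigma_S^{-1/2}x_S\|_2^2=\sup_{v\ne0,\ \operatorname{supp}v\subseteq S}\frac{\langle v,x\rangle^2}{\mathbb E\langle v,X\rangle^2}\le\frac{4k^2}{\eta_{2k}}\le\frac{W^2}{4\eta_{2k}\lambda^2}.$$
Take $n\ge C'k\log m/(\eta_{2k}\lambda^2)$ with $C'$ large. By (3) and a union bound, with probability at least $5/6$, every $2k$-sparse $v$ satisfies $\|Av\|_2^2\ge\frac n2\eta_{2k}\|v\|_\infty^2$. On both events, $\|\hat w_i-w_i\|_\infty<\lambda$ for every $i$. Two admissible vectors this close have the same support.

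*Part 3.* Choose $n$ so that $\tau\le\kappa\eta_k\lambda^2/12$, and assume (2). Fix $i$, and let $V(T)$ be the minimum of $\ell_i$ over vectors in $\mathbb B$ supported on $T$. Put $V_0=V([i-1])$, so that $|V_0-\bar\ell_i(w_i)|\le\tau$.

Start with $T=[i-1]$. For $j=i-1,\dots,1$, delete $j$ from $T$ if $V(T\setminus\{j\})\le V_0+3\tau$. Suppose that all nodes after $j$ have been handled correctly.

If $j$ is not a parent, then $w_i$ is feasible for $T\setminus\{j\}$, so $V(T\setminus\{j\})\le V_0+2\tau$.

If $j$ is a parent, take any feasible $v$. The restriction of $v-w_i$ to nodes $\ge j$ is supported on parents of $i$, and its entry at $j$ has magnitude at least $\lambda$. The remaining coordinates contribute a function of $X_{<j}$. Definition 1 gives $\mathbb E\langle v-w_i,X\rangle^2\ge\eta_k\lambda^2$. By (1) and (2), $V(T\setminus\{j\})\ge V_0+4\tau$.

Thus every decision is correct, even if the programs are solved only to accuracy $\tau/4$. ∎

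### Proof of Lemma 1

Let $f=\langle\delta,X\rangle-\varphi$ be as in Definition 1. We look for a node that can be switched off at constant likelihood cost while changing $f$ appreciably.

*Choosing a scale.* Let $1=d_1\ge d_2\ge\cdots$ be the magnitudes of the nonzero entries of $\delta$. Choose $h$ maximizing $h^{1+\varepsilon}d_h$. Then $d_h\ge s^{-1-\varepsilon}$.

Fix an integer $K$ with $K^{-\varepsilon}/\varepsilon\le\theta/8$. Let $H$ index the $h$ largest entries. Let $\Lambda\supseteq H$ index the $Kh$ largest, or the whole support if it is smaller. By the choice of $h$,
$$\sum_{i\notin\Lambda}|\delta_i|\le d_hh^{1+\varepsilon}\sum_{r>Kh}r^{-1-\varepsilon}\le\frac{\theta hd_h}8.\tag{4}$$

*Choosing a node.* For $j\in H$, put
$$A_j=\sum_{l\in\Lambda}|p_l(X)-p_l(X^{(j)})|,\qquad B_j=\sum_{i\notin\Lambda}|\delta_i|\,|X_i-X^{(j)}_i|.$$
Since $U_l$ is independent of $(X_{<l},X^{(j)}_{<l})$, we have $\mathbb E|p_l(X)-p_l(X^{(j)})|\le I_{lj}$. For $i\notin\Lambda$, we have $\mathbb E|X_i-X_i^{(j)}|=I_{ij}$. Unit influence and (4) therefore give
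$$\sum_{j\in H}\mathbb EA_j\le Kh,\qquad\sum_{j\in H}\mathbb EB_j\le\frac{\theta hd_h}8.$$
So some $j\in H$ satisfies $\mathbb E[A_j/K+8B_j/(\theta d_h)]\le2$. By Markov's inequality, the bracket exceeds $4/\theta$ with probability at most $\theta/2$. Since $\Pr\{X_j=1\}\ge\theta$, the event
$$E=\{X_j=1,\ A_j\le4K/\theta,\ B_j\le d_h/2\}$$
has probability at least $\theta/2$.

The configurations $X$ and $X^{(j)}$ agree before $j$, so $\varphi$ takes the same value on both. They also agree on $\Lambda\setminus\{j\}$. Hence, on $E$,
$$|f(X)-f(X^{(j)})|\ge|\delta_j|-B_j\ge d_h/2.$$

*Changing measure.* Write $P_l(x)=\Pr\{X_l=x_l\mid X_{<l}=x_{<l}\}$, and condition on $(U_i)_{i\notin\Lambda}$. Each assignment $x_\Lambda$ then determines a full configuration $x$, whose conditional probability is $\prod_{l\in\Lambda}P_l(x)$. Switching off $j$ is a bijection from the assignments with $x_j=1$ to those with $x_j=0$, and it takes $X$ to $X^{(j)}$. With $\rho=\prod_{l\in\Lambda}P_l(X^{(j)})/P_l(X)$, it follows that
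$$\mathbb Ef^2=\mathbb E\Big[X_j\big(f(X)^2+\rho f(X^{(j)})^2\big)\Big]\ge\tfrac12\,\mathbb E\Big[X_j\min\{1,\rho\}\big(f(X)-f(X^{(j)})\big)^2\Big].$$

The factor of $\rho$ with $l=j$ is at least $\theta$. Every other factor is at least $\exp(-|p_l(X)-p_l(X^{(j)})|/\theta)$, because $\log$ is $(1/\theta)$-Lipschitz on $[\theta,1]$. Thus $\rho\ge\theta e^{-4K/\theta^2}$ on $E$, and
$$\mathbb Ef^2\ge\frac{\theta^2}{16}e^{-4K/\theta^2}d_h^2\ge c\,s^{-2-2\varepsilon}.$$
Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

### Proof of Lemma 2

Take $U_i$ uniform on $[0,1]$ and $\psi_i=\mathbf 1[U_i\le p_i(X)]$. Fix $\Lambda$, and put $D_l=\sum_{j\in\Lambda}\mathbb E|X_l-X_l^{(j)}|$. If $l\in\Lambda$, only $j=l$ contributes, so $D_l\le1$. If $l\notin\Lambda$, then $D_l=\sum_{j\in\Lambda}I_{lj}$.

Since $F$ is $F'(0)$-Lipschitz,
$$\sum_{j\in\Lambda}I_{ij}=\sum_{j\in\Lambda}\mathbb E|p_i(X)-p_i(X^{(j)})|\le F'(0)\sum_{l<i}|w_{il}|D_l.$$
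By induction on $i$, the right-hand side is at most $\gamma\le1$. ∎

### Proof of Lemma 3

*Restoring a signal.* Let $g(u)=2F(Wu/2)-1$. This function is odd, increasing, $\gamma$-Lipschitz and strictly concave on $[0,1]$. Since $g'(0)=\gamma>1$ and $g(1)<1$, it has a unique fixed point $a\in(0,1)$. Its iterates converge to $a$ uniformly on $[a/12,1]$.

Fix $D\ge1$ such that the $D$-th iterate is within $a/8$ of $a$ on that interval. Fix $\alpha\in(0,1/4]$ with $\alpha(1+\gamma+\dots+\gamma^{D-1})\le a/8$.

A *driver* is a linear form $u=\langle v,X\rangle$ in existing nodes, with $\|v\|_1\le2$ and values in $[-1,1]$. A *bundle* driven by $u$ consists of $2N$ new nodes, of which $N$ have weight vector $Wv/2$ and $N$ have weight vector $-Wv/2$. Its *signal* $s$ is the average of the first half minus the average of the second half. A signal is itself a driver.

Given the earlier nodes, the nodes of a bundle are independent and $s$ has mean $g(u)$. Hoeffding's inequality gives
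$$\Pr\{|s-g(u)|>\alpha\}\le2e^{-\alpha^2N}.\tag{5}$$

A *wire* driven by $u$ is a chain of $D$ bundles. The first is driven by $u$, and each later one by the preceding signal. The signal of the wire is that of its last bundle. The wire *carries* $b\in\{\pm1\}$ if this signal is within $a/4$ of $ab$.

The network begins with a root $X_1$ and $N$ reference roots, whose average we call $u_0$. Let $E$ be the event that $|u_0-\frac12|\le\alpha$ and that $|s-g(u)|\le\alpha$ for every bundle in the construction. By the choice of $D$ and $\alpha$,
$$\text{on }E,\text{ a wire whose driver satisfies }bu\ge a/12\text{ carries }b.\tag{6}$$

*Gates.* By (6), the following wires behave as stated on $E$.

- The wire driven by $u_0$ carries $+1$.
- For any existing node $l$ other than a reference root, the wire driven by $X_l-u_0$ carries $2X_l-1$. We say that it *reads* $l$.
- If a wire with signal $s$ carries $b$, then the wire driven by $-s$ carries $-b$.
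- Suppose that three distinct wires, with signals $s,s',s''$, carry bits with majority $b$. Then $b(s+s'+s'')/3\ge(\frac34+\frac34-\frac54)a/3=a/12$. So the wire driven by this average carries $b$.

Constants, negation and majority form a complete Boolean basis, and fan-out is unrestricted. We can therefore evaluate any Boolean circuit on nodes that have been read, using $O(N)$ nodes per gate. Each node has at most $6N$ parents and a weight vector in $\mathbb B$. Its nonzero weights have magnitude at least $W/(6N)$.

*Feedback.* Put $q=\lceil4/(3a)\rceil$. We build a circuit that maintains an integer register, starting from $R_0=NX_1$. In round $t=1,\dots,qN$ it does the following.

1. It places the sign $b_t$ of $R_{t-1}$ on a new wire, taking $b_t=+1$ at zero. Let $s_t$ be the signal of this wire.
2. It reads all $2N$ nodes of the last bundle of that wire, and computes the integer $Ns_t$.
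3. It sets $R_t=R_{t-1}-Ns_t$, and then doubles $R_t$ if $q$ divides $t$.

On $E$, we have $b_tNs_t\in[N/q,N]$. Hence
$$|R_{t-1}-Ns_t|\le\max\{N,\ |R_{t-1}|-N/q\}.$$
Starting from magnitude at most $2N$, the register has magnitude at most $N$ after $q$ subtractions, and at most $2N$ after the doubling. By induction, $|R_t|\le2N$ for all $t$. So a register of $\lceil\log_2N\rceil+3$ bits never overflows on $E$.

A balanced tree of binary adders counts $N$ bits with $O(N)$ gates. Each round therefore uses $O(N)$ gates, and the network has $O(N^2)$ bundles and $O(N^3)$ nodes. Its wiring is fixed in advance, and every node depends only on earlier ones. By (5) and Hoeffding's inequality for $u_0$, we have $\Pr(E^c)\le CN^2e^{-\alpha^2N}$.

*The linear form.* Define $\delta$ by
$$\langle\delta,X\rangle=X_1-\sum_{t=1}^{qN}2^{-\lfloor(t-1)/q\rfloor}s_t.$$
The signals $s_t$ involve disjoint sets of nodes, so $\|\delta\|_\infty=1$ and $\|\delta\|_0=1+2qN^2$.

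On $E$, unrolling the recursion gives $R_{qN}=N2^N\langle\delta,X\rangle$, and thus $|\langle\delta,X\rangle|\le2^{1-N}$. In every case, $|\langle\delta,X\rangle|\le1+2q$. Therefore
$$\mathbb E\langle\delta,X\rangle^2\le4^{1-N}+CN^2e^{-\alpha^2N}\le Ce^{-cN}.\qquad∎$$

### Proof of Lemma 4

Let $f=\langle\delta,X\rangle-\varphi$ be as in Definition 1, and write $\|f\|=(\mathbb Ef^2)^{1/2}$.

*The bound in terms of $s$.* Put $r=\lceil\sqrt s\rceil$. Split the support of $\delta$, in topological order, into at most $r$ consecutive blocks of size at most $r$, numbered from $0$. Let $T_t$ be the sum of $|\delta_i|$ over blocks $t,t+1,\dots$. Then $T_0\ge1$ and $T_r=0$. Take the first $t$ with $T_{t+1}\le T_t/3$, so that $T_t\ge3^{-r}$.

Condition on all nodes preceding block $t$. Consider the two assignments to that block that maximize and minimize its contribution to $f$. Each node takes either value with probability at least $\theta$ given any values of earlier nodes, so each assignment has conditional probability at least $\theta^r$.

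The two contributions differ by $T_t-T_{t+1}\ge2T_t/3$. The contribution of the later blocks lies in an interval of length $T_{t+1}\le T_t/3$. So one of the two assignments forces $|f|\ge T_t/6$. This gives
$$\mathbb Ef^2\ge\theta^r9^{-r}/36\ge e^{-C\sqrt s}.\tag{7}$$

*The bound in terms of $m$.* Let $o_j=\sum_i|w_{ij}|$ be the outgoing weight of node $j$. Call $j$ *light* if $o_j\le Wm^{1/3}$. Since $\sum_jo_j\le Wm$, at most $m^{2/3}$ nodes are not light.

Both $\log F$ and $\log(1-F)$ are Lipschitz on $J$. Flipping $x_j$ therefore changes $\log P(x)$ by at most $\log(1/\theta)+Co_j$. So, given all other nodes, a light node takes each value with probability at least $e^{-Cm^{1/3}}$. If $j\in\operatorname{supp}\delta$, one of these values gives $|f|\ge|\delta_j|/2$. Hence
$$|\delta_j|\le e^{Cm^{1/3}}\|f\|\qquad\text{for every light }j.$$

Delete the light coordinates of $\delta$ to obtain $\delta'$, and put $f'=\langle\delta',X\rangle-\varphi$. The triangle inequality gives $\|f'\|\le(1+me^{Cm^{1/3}})\|f\|$. Since $\|\delta'\|_0\le m^{2/3}$, inequality (7) and homogeneity give $\|\delta'\|_\infty\le e^{Cm^{1/3}}\|f'\|$.

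Combining the bounds for the two kinds of coordinate, we obtain $1=\|\delta\|_\infty\le e^{Cm^{1/3}}\|f\|$. ∎

### Proof of Theorem 2

The upper bounds in (a) follow from Theorem 1 and Lemmas 1 and 2. The upper bound in (b) follows from Theorem 1 and Lemma 4, since the factor $k\le\mu^3$ is absorbed into $e^{C\mu}$.

For the lower bounds, first apply Theorem 1(1) to a single root with $\delta=(1)$. This gives
$$\mathcal L(\mathcal G^o_{m,k})\ge c\lambda^{-2}\log m.\tag{8}$$
We may therefore assume that $k$ in (a), and $\mu$ in (b), exceed a large constant.

For (a), put $N=\lfloor k/6\rfloor$ and $\Delta=F(W)-F(0)>0$. Take a root $X_1$, then $N$ children of $X_1$ with weight $W$, and then $N$ further roots. This uses $2N+1\le k/2$ nodes. Let $\bar Y$ and $\bar Z$ be the averages of the children and of the further roots. The form
$$X_1-(\bar Y-\bar Z)/\Delta$$
has conditional mean zero given $X_1$, and second moment at most $1/(2N\Delta^2)$. Its largest coefficient is $1$ once $N\Delta\ge1$. Theorem 1(1) gives the claim. This argument applies to both types of link.

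For (b), apply Lemma 3 with $N=\lfloor c_0\mu\rfloor$, where $c_0$ is a small constant. The network has at most $m/2$ nodes, and both $\|\delta\|_0$ and $6N$ are at most $k$. Its nonzero weights have magnitude at least $W/(6N)\ge W/k\ge\lambda$, so they are admissible. Theorem 1(1) gives the claim. ∎

### Proof of Theorem 3

The networks used for (8) share a partition into two layers, which proves the lower bound.

For the upper bound, take two independent batches of $n$ samples. Fix a first batch that satisfies (2). For each node $j$, minimize $\ell_j$ over the vectors in $\mathbb B$ supported on the layer above $j$, using the zero vector for the top layer. Let $\hat p_j(X)$ be the fitted probability.

For each node $i$ and each $j$ in the layer above $i$, fit node $i$ in the same way but with coordinate $j$ excluded, and call the result $\hat p_{ij}(X)$. The vector $w_i$ with its $j$-th entry set to zero is feasible for this fit. So (1) and (2) give
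$$\mathbb E(\hat p_j-p_j)^2\le C\tau,\qquad\mathbb E(\hat p_{ij}-p_i)^2\le C(\tau+w_{ij}^2).$$

Put $Z_{ij}=(X_i-\hat p_{ij})(X_j-\hat p_j)$. Then
$$\mathbb EZ_{ij}=\mathbb E[(p_i-\hat p_{ij})(X_j-p_j)]+\mathbb E[(p_i-\hat p_{ij})(p_j-\hat p_j)].$$
By Cauchy–Schwarz, the second term has magnitude at most $C\tau+C\sqrt\tau\,|w_{ij}|$.

For the first term, condition on the layers above $j$ and on the other nodes in its layer. Then $X_j$ is Bernoulli with mean $p_j$, and $\hat p_{ij}$ is fixed. With $z=\langle w_i,X\rangle-w_{ij}X_j$, the first term equals
$$\mathbb E\big[p_j(1-p_j)\big(F(z+w_{ij})-F(z)\big)\big].$$
It vanishes if $w_{ij}=0$, and otherwise has magnitude at least $c_1|w_{ij}|$, where $c_1=\kappa\theta^2$.

Take $n\ge C'\lambda^{-2}\log m$ with $C'$ large, so that $\tau$ is a sufficiently small multiple of $\lambda\le W$. Then $|\mathbb EZ_{ij}|\le c_1\lambda/4$ for non-edges, and $|\mathbb EZ_{ij}|\ge3c_1\lambda/4$ for edges.

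Since $|Z_{ij}|\le1$, Hoeffding's inequality shows that the second batch estimates all these means to within $c_1\lambda/8$, with probability at least $5/6$. Thresholding their magnitudes at $c_1\lambda/2$ recovers the DAG. ∎

## Appendix C: Proofs of Results for Commonly Used Bayesian Networks

### Proof of Proposition 1

For small $u>0$, define $v<0$ by $(1+e^u)(1+e^v)=4$. Since $v\to0$ as $u\to0$, we may fix $u$ with $|u|+|v|\le W$. Put $\lambda_0=\min\{|u|,|v|\}$.

Give the edges $1\to2$ and $2\to4$ weight $u$, and the edges $1\to3$ and $3\to4$ weight $v$. Leave all other nodes isolated. For both values of $x_1$, we have $(1+e^{ux_1})(1+e^{vx_1})=4$. Hence
$$P(x_1,x_2,x_3,x_4)=\frac18\cdot\frac{e^{(x_1+x_4)(ux_2+vx_3)}}{1+e^{ux_2+vx_3}}.$$

This expression is symmetric in $x_1$ and $x_4$, so exchanging nodes $1$ and $4$ gives a second network with the same distribution. The first DAG has the v-structure $2\to4\leftarrow3$ and the second does not, so they are not Markov equivalent. ∎

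### Proof of Lemma 5

We use the standard mechanism for noisy-OR gates [24]. The variable $U_i$ turns on a leak with probability $1-e^{-\beta}$, and independently opens each edge $l\to i$ with probability $1-e^{-w_{il}}$. Then $\psi_i=1$ exactly when the leak is on or some open edge comes from a node with value $1$.

Fix $\Lambda$ and all of $U_1,\dots,U_m$. Treat $x_\Lambda$ as an input, and compute the nodes outside $\Lambda$ from it. By induction on $i$, the value of $\psi_i$ is either constant or the OR of a subset of the coordinates of $x_\Lambda$.

At any given input, there is at most one coordinate whose switching off changes an OR. So for each $i$, the events defining $I_{ij}$, $j\in\Lambda$, are disjoint, and their probabilities sum to at most $1$. ∎
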